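# Sharp worst-case error bounds for the smoothing penalty approach to second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Alcantara, Hao and Chen approximated the second-order cone complementarity problem by a smooth equation with penalty parameter $\alpha$, smoothing parameter $\mu$ and power $\sigma$. For a continuously differentiable uniform $\xi$-$P$ function, they proved an error bound of order $\alpha^{-1/(\sigma\xi)}$ when $\mu$ is below a threshold depending on $\alpha$. We determine the worst-case error up to constant factors, for uniform $\xi$-$P$ functions that are Hölder continuous at the solution. It is given by an explicit scalar quantity, for every nonnegative nonincreasing smoothing function and all parameters at which this quantity is small. The lower bound holds on every product of second-order cones of total dimension at least two. For continuously differentiable functions the rate improves to $\alpha^{-1/(\sigma(\xi-1))}$. For two standard smoothing functions this rate is optimal, and we find the exact joint order in $(\mu,\alpha)$. We also prove convergence for continuous Cartesian $P_0$ functions with a nonempty bounded solution set, and the same upper bound when such a function is Lipschitz and satisfies a growth condition near that set.

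**Keywords** Second-order cone · Complementarity problem · Penalty method · Error bound

**Mathematics Subject Classification** 90C25 · 90C30 · 90C33

## 1 Introduction

Consider the cone $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$, where
$$\mathcal K^{m}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}:\|x_2\|\le x_1\},\qquad \mathcal K^1=\mathbb R_+ .$$
Given a continuous map $F=(F_1,\dots,F_r):\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $x=(x^1,\dots,x^r)$ with
$$x\in\mathcal K,\qquad F(x)\in\mathcal K,\qquad \langle x,F(x)\rangle=0. \tag{1}$$
It includes the nonlinear complementarity problem and the optimality conditions for minimizing a smooth convex function over $\mathcal K$.

Power penalty methods replace (1) by an equation. They were developed for the nonnegative orthant in [8, 12, 14], and Hao et al. [6] carried them over to second-order cones. Smoothed versions appear in [13] for the orthant and in [5] for positive definite affine SOCCPs. For nonlinear $F$, Nguyen, Alcantara, Hao and Chen [10] studied
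$$F(x)-\alpha\,\Phi^-(\mu,x)^\sigma=0, \tag{2}$$
where $\Phi^-(\mu,x)$ is a smooth approximation of the projection of $-x$ onto $\mathcal K$. Let $x_*$ solve (1) and $x_{\mu,\alpha}$ solve (2). Their main theorem [10, Theorem 3.5] states that, for a continuously differentiable uniform $\xi$-$P$ function,
$$\|x_{\mu,\alpha}-x_*\|\le C\alpha^{-1/(\sigma\xi)}\qquad\text{for }0<\mu\le\delta(\alpha). \tag{3}$$

Better estimates are known in special cases. On the orthant and on boxes, Lipschitz continuity raises the exponent of the unsmoothed method under monotonicity assumptions [8, 15], and we use the continuity of $F$ in the same way. For strongly convex minimization, Li, Grigas and Atamtürk [9] added a softplus penalty to the objective and obtained nearly tight bounds, linear in the smoothing parameter up to a logarithm. These results do not determine the error of (2) in the class considered in [10], or how $\mu$ must be coupled with $\alpha$.

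We make three contributions.

First, we attach to the scalar function that generates the penalty term an explicit number $E$. Suppose that $F$ is a uniform $\xi$-$P$ function and is Hölder continuous at $x_*$ with exponent $\beta\in(0,1]$. We show that the error is at most $CE$ once $E$ is small (Theorem 3.5). For large $\alpha$, the exponent in (3) then becomes $1/(\sigma(\xi-\beta))$. For the two smoothing functions used in [10], with $\alpha\ge2$ and $\mu\le1$, the number $E$ has the respective orders
$$\big(\alpha^{-1/\sigma}+\mu\ln\alpha\big)^{\frac1{\xi-\beta}}\qquad\text{and}\qquad \alpha^{-\frac1{\sigma(\xi-\beta)}}+(\alpha\mu^{2\sigma})^{1/q}$$
as long as these are at most one. Here $q=\max\{\xi-1+\sigma,\ \beta+\sigma(\xi-\beta)\}$. The hypotheses of [10] give $\beta=1$.

Second, we prove a matching lower bound. For every $\mathcal K$ with $n\ge2$ and every penalty term with $E<1$, some function in a fixed class of the above type has error at least $E/\sqrt2$. Along any sequence of parameters with $E\to0$, a single function has such an error infinitely often (Theorem 3.8). To our knowledge, this two-sided result is new even for the orthant.

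Third, we remove the uniform $\xi$-$P$ assumption. The method converges for every continuous Cartesian $P_0$ function whose solution set is nonempty and bounded. The bound $CE$ persists if $F$ is Lipschitz and satisfies a growth condition on $\mathcal K$ near that set (Theorem 3.10).

Section 2 collects the spectral tools, defines $E$ and computes it. Section 3 contains the three theorems. Section 4 gives examples, including two test problems from [10], and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Spectral values in the second-order cone

We refer to [3] for the following notions. A vector $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{m-1}$ decomposes as $x=\lambda_1(x)u^{(1)}+\lambda_2(x)u^{(2)}$, where
$$\lambda_i(x)=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^iw\big),$$
and $w$ is a unit vector with $x_2=\|x_2\|w$. For $m=1$ we read $x_2=0$ and $u^{(i)}=1/2$.

For $f:\mathbb R\to\mathbb R$, put
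$$f^{\rm soc}(x)=f(\lambda_1(x))u^{(1)}+f(\lambda_2(x))u^{(2)}.$$
This map is continuous when $f$ is. On $\mathbb R^n$ it acts block by block, and the spectral values of $x\in\mathbb R^n$ are those of its blocks. If they all have modulus at most $c$, then $\|x\|\le\sqrt r\,c$. We write $[t]_\pm=\max\{0,\pm t\}$. The choice $f(t)=[t]_+$ gives the projection $[x]_+$ onto $\mathcal K$.

Call a pair $(x,y)$ in a single block *opposite* if $\langle x_2,y_2\rangle=-\|x_2\|\|y_2\|$. Its *coordinates* are $(t_i,s_i)=(\lambda_i(x),\lambda_{3-i}(y))$ for $i=1,2$. Two kinds of opposite pairs will occur.

- If $f$ is nondecreasing and $\psi$ is nonincreasing, then $(f^{\rm soc}(x),\psi^{\rm soc}(x))$ is opposite, with coordinates $(f(\lambda_i(x)),\psi(\lambda_i(x)))$.
- If $x,y\in\mathcal K^m$ are orthogonal, then $0=\langle x,y\rangle\ge x_1y_1-\|x_2\|\|y_2\|\ge0$. So $(x,y)$ is opposite, and its coordinates $(a_i,b_i)$ satisfy $a_i,b_i\ge0$ and $a_ib_i=0$.

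The next lemma is a rank-two form of classical eigenvalue inequalities.

**Lemma 2.1** *Let $(x,y)$ and $(\bar x,\bar y)$ be opposite pairs with coordinates $(t_i,s_i)$ and $(a_i,b_i)$. Then*
$$\langle x-\bar x,y-\bar y\rangle\le\frac12\sum_{i=1}^2(t_i-a_i)(s_i-b_i). \tag{4}$$
*Moreover, $\frac12\sum_i|t_i-a_i|\le\|x-\bar x\|$ and $\frac12\sum_i|s_i-b_i|\le\|y-\bar y\|$.*

*Proof* Any two vectors $z,z'$ satisfy
$$\langle z,z'\rangle\ge z_1z_1'-\|z_2\|\|z_2'\|=\tfrac12\big(\lambda_1(z)\lambda_2(z')+\lambda_2(z)\lambda_1(z')\big),$$
with equality for opposite pairs. Applying this to the four terms on the left of (4) proves (4). The other two inequalities follow from
$$\tfrac12\sum_i|\lambda_i(z)-\lambda_i(z')|=\max\big\{|z_1-z_1'|,\ \big|\|z_2\|-\|z_2'\|\big|\big\}.\qquad\square$$

### 2.2 Smoothing functions and their accuracy

By a *smoothing function* we mean a family $\phi^-(\mu,\cdot)$, $\mu>0$, of continuous, nonnegative, nonincreasing functions that converges pointwise to $[\cdot]_-$ as $\mu\to0^+$. This covers the functions used in the analysis of [10]; see [2] for a general construction. Equation (2) is
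$$F(x)=\Psi(x),\qquad \Psi:=\psi^{\rm soc}, \tag{5}$$
with $\psi(t)=\alpha\phi^-(\mu,t)^\sigma$.

We study (5) for an arbitrary *penalty function*, meaning a continuous nonincreasing $\psi:\mathbb R\to[0,\infty)$. By (4),
$$\langle x^\nu-y^\nu,\Psi_\nu(x)-\Psi_\nu(y)\rangle\le0\qquad\text{for all }x,y\in\mathbb R^n\text{ and all }\nu. \tag{6}$$

Fix $\xi\ge2$, $\beta\in(0,1]$ and $R\ge1$. The number $R$ will bound the spectral values of $F(x_*)$. Define
$$\Delta(t)=\max\{\psi(t),\ R-\psi(-t)\},\qquad t\ge0 .$$
This function is continuous, nonnegative and nonincreasing. It is small when $\psi$ is nearly zero at $t$ and nearly reaches the level $R$ at $-t$.

**Definition 2.2** A number $\theta\in(0,1)$ is *admissible* if
$$t\,\Delta(t)\le\theta^\xi\qquad\text{for all }t\in[\theta^{\xi-\beta},\theta]. \tag{7}$$
The *accuracy* $E=E_{\xi,\beta}(\psi)$ is the infimum of the admissible numbers, with $E=1$ if there are none.

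**Lemma 2.3** *Suppose that $E<1$. Then $E>0$, and $t\Delta(t)=E^\xi$ for some $t\in[E^{\xi-\beta},E]$. Moreover,*
$$\Delta(t)\le\frac{E^\xi}{\min\{t,E\}}\le E^\beta\qquad\text{for all }t\ge E^{\xi-\beta}. \tag{8}$$

*Proof* Every admissible $\theta$ satisfies $\Delta(\theta)\le\theta^{\xi-1}$, while $\Delta(0)\ge R/2$. Hence $E>0$. The function
$$\theta\mapsto\max\{t\Delta(t):\theta^{\xi-\beta}\le t\le\theta\}-\theta^\xi$$
is continuous, positive on $(0,E)$, and nonpositive at admissible points. So it vanishes at $E$. This gives the second assertion, and (8) for $t\le E$. For $t>E$, use the monotonicity of $\Delta$. $\square$

The experiments in [10] use
$$\phi_1^-(\mu,t)=\mu\ln(1+e^{-t/\mu}),\qquad \phi_2^-(\mu,t)=\tfrac12\big(\sqrt{4\mu^2+t^2}-t\big).$$
With $q=\max\{\xi-1+\sigma,\ \beta+\sigma(\xi-\beta)\}$, put
$$\mathcal E_1=\big(\alpha^{-1/\sigma}+\mu\ln\alpha\big)^{\frac1{\xi-\beta}},\qquad \mathcal E_2=\alpha^{-\frac1{\sigma(\xi-\beta)}}+(\alpha\mu^{2\sigma})^{1/q}.$$

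**Proposition 2.4** *Let $\psi=\alpha\phi_j^-(\mu,\cdot)^\sigma$ with $j\in\{1,2\}$, $\sigma>0$, $\alpha\ge2$ and $0<\mu\le1$. There are $c,C>0$, depending only on $\xi,\beta,\sigma,R$, such that*
$$c\min\{1,\mathcal E_j\}\le E\le C\mathcal E_j .$$
*The lower bound also holds with $E$ replaced by any $\theta\in(0,1)$ that satisfies*
$$\Delta(\theta^{\xi-\beta})\le\theta^\beta,\qquad \psi(\theta)\le\theta^{\xi-1}. \tag{9}$$

*Proof* Write $\phi=\phi_j^-(\mu,\cdot)$. For $t\ge0$ we have $\phi(-t)=t+\phi(t)$, and
$$\tfrac12\mu e^{-t/\mu}\le\phi(t)\le\mu e^{-t/\mu}\quad(j=1),\qquad \phi(t)\big(\phi(t)+t\big)=\mu^2\quad(j=2).$$

*Upper bound.* Let $\theta=C\mathcal E_j$, where $C\ge1$, $C^\sigma\ge R$ and $C\sigma\ge1+1/\sigma$. We may assume $\theta<1$, and we verify (7). Let $t\in[\theta^{\xi-\beta},\theta]$. Then $t\ge C\alpha^{-1/\sigma}$, so $\psi(-t)\ge\alpha t^\sigma\ge R$ and $\Delta(t)=\psi(t)$.

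If $j=1$, then also $t\ge C\mu\ln\alpha$. Therefore
$$\psi(t)\le\alpha^{1-C\sigma}\le\alpha^{-1/\sigma}\le\theta^{\xi-\beta}\le\theta^{\xi-1},$$
and (7) follows. If $j=2$, then
$$t\psi(t)\le\alpha\mu^{2\sigma}t^{1-\sigma}\le\theta^qt^{1-\sigma}.$$
The last expression is monotone in $t$. By the choice of $q$, it is at most $\theta^\xi$ at both endpoints of the interval.

*Lower bound.* If $E<1$, then $\theta=E$ satisfies (9) by (8). So it suffices to treat $\theta$ as in (9), and we may assume $\theta^\beta\le1/3$. Below, $c$ and $C$ may change from line to line.

Put $t_0=\theta^{\xi-\beta}$. Then $\psi(t_0)\le1/3$ and $\psi(-t_0)\ge2/3$, so
$$t_0=\phi(-t_0)-\phi(t_0)\ge c\,\alpha^{-1/\sigma},\qquad \phi(t_0)\le\alpha^{-1/\sigma}\le Ct_0 .$$

For $j=1$, let $y=t_0/\mu$ and $\kappa=\min\{\sigma,\beta/(\xi-\beta)\}$. From $\psi(t_0)\le\theta^\beta\le t_0^\kappa$ we obtain
$$(2ye^y)^\sigma\ge\alpha t_0^{\sigma-\kappa}\ge c\,\alpha^{\kappa/\sigma}.$$
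Thus $y\ge c\ln\alpha$ for all $\alpha\ge2$, that is, $t_0\ge c\mu\ln\alpha$. Hence $\theta\ge c\mathcal E_1$.

For $j=2$ and $t\ge t_0$, we have $\mu^2\le Ct\phi(t)$, and so $\alpha\mu^{2\sigma}\le Ct^\sigma\psi(t)$. Taking $t=t_0$ and $t=\theta$, and using (9), gives $\alpha\mu^{2\sigma}\le C\theta^q$. Hence $\theta\ge c\mathcal E_2$. $\square$

## 3 Error of the smoothing power penalty approach

### 3.1 Convergence analysis

**Definition 3.1** [10, 12] The map $F$ is a *uniform $\xi$-$P$ function*, where $\xi>1$, if there is $\rho>0$ such that
$$\max_{1\le\nu\le r}\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle\ge\rho\|x-y\|^\xi\qquad\text{for all }x,y\in\mathbb R^n.$$

A standard subdivision argument shows that our restriction to $\xi\ge2$ loses nothing.

**Lemma 3.2** *If $F$ is a uniform $\xi$-$P$ function, then $\xi\ge2$, and (5) has at most one solution.*

*Proof* Let $w$ be a unit vector supported in the first block. Apply Definition 3.1 to the points $jw/k$ and $(j-1)w/k$, and sum over $j=1,\dots,k$. This gives $\langle w,F(w)-F(0)\rangle\ge\rho k^{2-\xi}$ for every $k$, so $\xi\ge2$. Uniqueness follows from (6). $\square$

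The error estimate needs information only near the solution.

**Assumption 3.3** The point $x_*$ solves (1), and the spectral values of $y_*:=F(x_*)$ are at most $R$. There are $\rho,L>0$ and $\ell\in(0,1]$ such that, whenever $\|x-x_*\|\le\ell$,
$$\max_\nu\langle x^\nu-x_*^\nu,F_\nu(x)-y_*^\nu\rangle\ge\rho\|x-x_*\|^\xi, \tag{10}$$
$$\|F(x)-y_*\|\le L\|x-x_*\|^\beta. \tag{11}$$

A continuously differentiable uniform $\xi$-$P$ function satisfies this assumption at its solution, with $\beta=\ell=1$ and suitable $L$ and $R$.

**Lemma 3.4** *Let $E<1$, $a\ge0$, $0\le b\le R$ and $ab=0$. For $t\in\mathbb R$ and $s=\psi(t)$,*
$$(t-a)(s-b)\le E^{\xi-\beta}|s-b|+E^{\xi-1}|t-a|+E^\xi .$$

*Proof* We may assume that the left side is positive. If $t>a$ and $s>b$, then $|t-a|\le|t|$ and $|s-b|\le\Delta(|t|)$. If $t<a$ and $s<b$, then $b>0$, so $a=0$ and $t<0$, and the same two inequalities hold. In both cases, with $p=|t-a|$, we get $|s-b|\le\Delta(p)$.

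If $p\le E^{\xi-\beta}$, the first term on the right bounds $p|s-b|$. By (8), the third term does so if $E^{\xi-\beta}\le p\le E$, and the second if $p\ge E$. $\square$

We can now prove the upper bound.

**Theorem 3.5** *Let $F$ be continuous and satisfy Assumption 3.3, and put*
$$C_0=\max\Big\{1,\Big(\frac{L+2}{\rho}\Big)^{1/(\xi-1)}\Big\}.$$
*Let $\psi$ be a penalty function with $C_0E_{\xi,\beta}(\psi)<\ell$. Then (5) has a solution in the ball $\|x-x_*\|\le\ell$, and every solution in this ball satisfies*
$$\|x-x_*\|\le C_0\,E_{\xi,\beta}(\psi).$$
*If $F$ is also a uniform $\xi'$-$P$ function for some $\xi'$, then (5) has exactly one solution in $\mathbb R^n$.*

*Proof* Suppose that $d:=\|x-x_*\|\le\ell$ and that, for some $\tau\in[0,1]$,
$$F(x)-y_*=\tau\big(\Psi(x)-y_*\big). \tag{12}$$
Let $\nu$ attain the maximum in (10). Apply Lemma 2.1 to the opposite pairs $(x^\nu,\Psi_\nu(x))$ and $(x_*^\nu,y_*^\nu)$, and bound each summand by Lemma 3.4. With (12) and (11), this gives
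$$\begin{aligned}\rho d^\xi&\le\tau\langle x^\nu-x_*^\nu,\Psi_\nu(x)-y_*^\nu\rangle\\&\le\tau\big(E^{\xi-\beta}\|\Psi(x)-y_*\|+E^{\xi-1}d+E^\xi\big)\\&\le LE^{\xi-\beta}d^\beta+E^{\xi-1}d+E^\xi .\end{aligned}\tag{13}$$
If $d>E$, the last line is at most $(L+2)E^{\xi-1}d$. So $d\le C_0E$ in all cases. The choice $\tau=1$ proves the error bound.

Since $C_0E<\ell$, equation (12) has no solution on the sphere $\|x-x_*\|=\ell$. Thus $F-\Psi$ and $F-y_*$ have the same Brouwer degree on the ball, relative to $0$. For $x$ on the sphere and $\nu$ as above, the $\nu$th block of
$$(1-\tau)(F(x)-y_*)+\tau(x-x_*)$$
has positive inner product with $x^\nu-x_*^\nu$ for all $\tau\in[0,1]$. The degree is therefore one, and (5) has a solution in the ball. The last assertion follows from Lemma 3.2. $\square$

**Corollary 3.6** *Let $F$ be a uniform $\xi$-$P$ function that is locally Hölder continuous with exponent $\beta$, let $x_*$ solve (1), and let $\sigma>0$. There is a constant $C$, independent of $\mu$ and $\alpha$, with the following properties.*

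(a) *For every smoothing function and every sufficiently large $\alpha$, there is $\delta>0$ such that (2) is uniquely solvable for $0<\mu\le\delta$, and*
$$\|x_{\mu,\alpha}-x_*\|\le C\alpha^{-\frac{1}{\sigma(\xi-\beta)}}.$$

(b) *For $\phi_j^-$, $j=1,2$, equation (2) is uniquely solvable and $\|x_{\mu,\alpha}-x_*\|\le C\mathcal E_j$ whenever $\alpha\ge2$, $\mu\le1$ and $\mathcal E_j$ is sufficiently small.*

*Proof* Assumption 3.3 holds for suitable constants. For (a), put $t_0=(2R/\alpha)^{1/\sigma}$ and $\theta=t_0^{1/(\xi-\beta)}$, and take $\alpha$ so large that $C_0\theta<\ell$. As $\mu\to0^+$, we have $\psi(t_0)\to0$ and $\psi(-t_0)\to2R$. So $\Delta(t_0)\le\theta^{\xi-1}$ for small $\mu$. Then $\theta$ is admissible, and Theorem 3.5 applies. Part (b) follows from Theorem 3.5 and Proposition 2.4. $\square$

The proofs of Theorem 3.5 and Corollary 3.6(a) also work for $\beta=0$, where (11) holds for every continuous $F$. That case gives exactly the exponent in (3).

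### 3.2 Optimality of the error bound

We will choose a point at distance about $E$ from $x_*$ and construct $F$ so that this point solves (5). The following interpolation lemma does so at infinitely many scales at once.

**Lemma 3.7** *Let $B>0$, and let $u_k,v_k\in\mathbb R^n$, $k\ge1$, with $\varrho_k:=\|u_k\|>0$. Put $\kappa_k=\langle u_k,v_k\rangle/\varrho_k$, and suppose that*
$$\|v_k\|\le B\varrho_k^\beta,\qquad \varrho_{k+1}\le\varrho_k/6,\qquad 13B\varrho_{k+1}^\beta\le\kappa_k. \tag{14}$$
*Then there is a monotone map $G:\mathbb R^n\to\mathbb R^n$ with $G(0)=0$, $G(u_k)=v_k$ for all $k$, and*
$$\|G(w)-G(w')\|\le80B\|w-w'\|^\beta\qquad\text{for all }w,w'.$$

*Proof* The matrix $M_k=(v_ku_k^T-u_kv_k^T)/\varrho_k^2$ is skew-symmetric, and
$$\|M_k\|\le B\varrho_k^{\beta-1},\qquad M_ku_k=v_k-\kappa_ku_k/\varrho_k,\qquad 0<\kappa_k\le B\varrho_k^\beta .$$
Define continuous functions $M$ and $\eta$ on $(0,\infty)$ as follows.

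- $M$ equals $M_k$ on $[3\varrho_{k+1},2\varrho_k]$, vanishes on $[3\varrho_1,\infty)$, and is affine on each $[2\varrho_k,3\varrho_k]$.
- $\eta(\varrho)=\kappa_k+6B\varrho_k^{\beta-1}(\varrho-\varrho_k)$ on $[\varrho_k,3\varrho_k]$. It is constant on $[3\varrho_1,\infty)$ and affine on each $[3\varrho_{k+1},\varrho_k]$.

By (14), $\eta(3\varrho_{k+1})\le13B\varrho_{k+1}^\beta\le\eta(\varrho_k)$, so $\eta$ is nondecreasing. Put $G(0)=0$ and
$$G(w)=M(\varrho)w+\eta(\varrho)\frac w\varrho,\qquad \varrho=\|w\|>0 .$$
Then $G(u_k)=v_k$.

*Hölder continuity.* For $\varrho\in[3\varrho_{k+1},3\varrho_k]$, apart from the break points,
$$\|M\|\le B\varrho_k^{\beta-1},\qquad\|M'\|\le2B\varrho_k^{\beta-2},\qquad 0\le\eta'\le6B\varrho_k^{\beta-1},\qquad\varrho_k^{\beta-1}\le3\varrho^{\beta-1}.$$
The inequality $\eta(\varrho)\le13B\varrho^\beta$ holds at the break points, and hence everywhere, because $\varrho^\beta$ is concave and increasing. So $\|G(w)\|\le16B\varrho^\beta$, and $G$ is continuous at $0$.

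Write $\zeta=\zeta_0w/\varrho+\zeta_\perp$ with $\zeta_\perp\perp w$. Where $\varrho$ is not a break point,
$$G'(w)\zeta=M\zeta+\zeta_0M'w+\eta'\zeta_0\frac w\varrho+\frac\eta\varrho\,\zeta_\perp .$$
Therefore
$$\|G'(w)\|\le\|M\|+\varrho\|M'\|+\max\{\eta',\eta/\varrho\}\le39B\varrho^{\beta-1}.$$
Let $d=\|w-w'\|>0$. If $\|w\|\ge2d$, the segment from $w$ to $w'$ lies in $\{\varrho\ge d\}$, and integration gives the bound $39Bd^\beta$. Otherwise,
$$\|G(w)\|+\|G(w')\|\le16B(2^\beta+3^\beta)d^\beta\le80Bd^\beta.$$

*Monotonicity.* Since $M$ and $M'$ are skew-symmetric,
$$\langle\zeta,G'(w)\zeta\rangle=\eta'\zeta_0^2+\zeta_0\langle\zeta_\perp,M'w\rangle+\frac\eta\varrho\|\zeta_\perp\|^2 .$$
This is nonnegative if $\varrho^3\|M'\|^2\le4\eta\eta'$. The derivative $M'$ vanishes outside the intervals $(2\varrho_k,3\varrho_k)$, and on such an interval
$$\varrho^3\|M'\|^2\le108B^2\varrho_k^{2\beta-1}\le144B^2\varrho_k^{2\beta-1}\le4\eta\eta'.$$
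On a segment that avoids $0$, the norm equals a break point only finitely often. Integration therefore shows that $G$ is monotone on that segment. Segments through $0$ are handled by splitting them at $0$ and using continuity. $\square$

We also use the map $g(w)=\|w\|^{\xi-2}w$ and the familiar inequality
$$\langle g(w)-g(w'),w-w'\rangle\ge\tfrac12\big(\|w\|^{\xi-2}+\|w'\|^{\xi-2}\big)\|w-w'\|^2\ge2^{1-\xi}\|w-w'\|^\xi. \tag{15}$$
The first two expressions differ by $\frac12(\|w\|^{\xi-2}-\|w'\|^{\xi-2})(\|w\|^2-\|w'\|^2)\ge0$. The second inequality uses $\max\{\|w\|,\|w'\|\}\ge\|w-w'\|/2$.

**Theorem 3.8** *Let $n\ge2$, $0<\rho\le2^{-1-\xi}r^{-1-\xi/2}$ and $L\ge160\sqrt r+1$. Let $\mathcal F$ be the class of locally $\beta$-Hölder, uniform $\xi$-$P$ functions that satisfy Assumption 3.3 with the constants $\rho,L,R$ and $\ell=1$.*

(a) *For every penalty function with accuracy $E<1$, there is a monotone $F\in\mathcal F$ for which (5) has a unique solution $x$, and $\|x-x_*\|\ge E/\sqrt2$.*

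(b) *For every sequence of penalty functions $\psi_k$ with accuracies $E_k\to0$, there is a single monotone $F\in\mathcal F$ such that, for infinitely many $k$, the equation $F(x)=\psi_k^{\rm soc}(x)$ has a unique solution $x_k$, and $\|x_k-x_*\|\ge E_k/\sqrt2$.*

*In particular, whenever $C_0E<1$, the solutions $x$ of (5) and $x_*$ of (1) satisfy*
$$\frac{E}{\sqrt2}\le\sup_{F\in\mathcal F}\|x-x_*\|\le C_0E .$$

*Proof* If $r=1$, let $c_1,c_2$ be a pair of spectral vectors $u^{(1)},u^{(2)}$. If $r\ge2$, let $c_1$ equal $(1,0,\dots,0)$ in the first block and zero elsewhere, and let $c_2$ vanish in the first block and equal $(1,0,\dots,0)$ in every other block. In both cases $c_1,c_2\in\mathcal K$ are orthogonal, and
$$\|c_i\|^2\ge\tfrac12,\qquad\|c_1\|^2+\|c_2\|^2=r,\qquad\Psi(t_1c_1+t_2c_2)=\psi(t_1)c_1+\psi(t_2)c_2 .$$
Put $x_*=c_2$ and $\rho_1=r^{-\xi/2}/4$.

Consider one penalty function with $E<1$. By Lemma 2.3, there is $t\in[E^{\xi-\beta},E]$ with $t\Delta(t)=E^\xi$. We distinguish two cases.

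*Case 1:* $\Delta(t)=\psi(t)$. Put $\epsilon=1$ and $y_*=0$.

*Case 2:* $\Delta(t)=R-\psi(-t)>\psi(t)$. Put $\epsilon=-1$ and $y_*=Rc_1$.

In either case, $x_*$ and $y_*$ are orthogonal elements of $\mathcal K$. Let
$$u=\epsilon tc_1+Ec_2,\qquad \bar v=\Psi(x_*+u)-y_*=\epsilon\Delta(t)c_1+\psi(1+E)c_2 .$$
Using (8), we obtain
$$E/\sqrt2\le\|u\|\le\sqrt r\,E,\qquad\|\bar v\|\le\sqrt r\,E^\beta,\qquad\langle u,\bar v\rangle\ge E^\xi/2 .$$
Hence $v=\bar v-\rho_1g(u)$ satisfies
$$\langle u,v\rangle\ge E^\xi/4>0,\qquad\|v\|\le\tfrac54\sqrt r\,E^\beta\le2\sqrt r\,\|u\|^\beta .$$

To prove (b), form these vectors $u_k,v_k$ for each $\psi_k$ with $E_k<1$. Pass to a subsequence on which the same case occurs, so that $y_*$ is fixed. Since $u_k\to0$ and $\langle u_k,v_k\rangle>0$, a further subsequence satisfies (14) with $B=2\sqrt r$. Take $G$ from Lemma 3.7 and define
$$F(x)=y_*+\rho_1g(x-x_*)+G(x-x_*).$$
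By (15),
$$\langle x-y,F(x)-F(y)\rangle\ge2^{1-\xi}\rho_1\|x-y\|^\xi.$$
One of the $r$ blocks contributes at least the fraction $1/r$ of this sum, so Definition 3.1 holds with the constant $\rho$. Furthermore, $F$ is locally $\beta$-Hölder, $F(x_*)=y_*$, and (11) holds on the unit ball. Thus $F\in\mathcal F$. Along the subsequence,
$$F(x_*+u_k)=y_*+\bar v_k=\psi_k^{\rm soc}(x_*+u_k).$$
By Lemma 3.2, $x_k=x_*+u_k$ is the unique solution, and $\|u_k\|\ge E_k/\sqrt2$.

For (a), take $(u_1,v_1)=(u,v)$. Append pairs $(u_k,B\|u_k\|^{\beta-1}u_k)$, $k\ge2$, with $u_k\to0$ fast enough for (14), and use the same construction. The final assertion combines (a) with Theorem 3.5. $\square$

Part (b) rules out an error $o(E_k)$ throughout $\mathcal F$, for every choice of parameters with $E_k\to0$. The functions constructed here need not be differentiable; Example 1 gives a continuously differentiable one for $\phi_1^-$ and $\phi_2^-$.

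### 3.3 Cartesian $P_0$ functions

The map $F$ is a *Cartesian $P_0$ function* if, for all $x\ne y$, some index $\nu$ satisfies $x^\nu\ne y^\nu$ and $\langle x^\nu-y^\nu,F_\nu(x)-F_\nu(y)\rangle\ge0$. Monotone maps and uniform $\xi$-$P$ functions have this property.

A map from $\mathbb R^n$ to itself is *weakly univalent* if it is a limit, uniformly on bounded sets, of continuous injective maps. Weak univalence is a standard tool for $P_0$ problems; see [7] for its use with second-order cones. We need the following known result.

**Lemma 3.9** ([11]; [4, Sect. 3.6]) *Let $N_0$ be weakly univalent with a nonempty compact zero set $Z$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $N$ is weakly univalent and $\|N-N_0\|\le\delta$ on $Z_\varepsilon=\{x:\operatorname{dist}(x,Z)\le\varepsilon\}$, then $N$ has a zero, and all its zeros lie in $Z_\varepsilon$.*

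**Theorem 3.10** *Let $F$ be a continuous Cartesian $P_0$ function, and suppose that the solution set $\mathcal S$ of (1) is nonempty and bounded. Put $U=\{x:\operatorname{dist}(x,\mathcal S)\le1\}$. Choose $R\ge1$ so that the spectral values of $F(x)$ and $F(x)-x$ are at most $R-1$ on $U$.*

(a) *For every $\varepsilon>0$, if $E_{2,1}(\psi)$ is sufficiently small, then (5) is solvable and all its solutions lie within distance $\varepsilon$ of $\mathcal S$.*

(b) *If $F$ is subanalytic, there are $C,\gamma>0$ such that all solutions of (5) satisfy $\operatorname{dist}(x,\mathcal S)\le CE_{2,1}(\psi)^\gamma$ whenever $E_{2,1}(\psi)$ is sufficiently small.*

(c) *Suppose that $F$ is Lipschitz on $U$. Suppose also that there are $\xi\ge2$ and $\rho>0$ such that every $z\in\mathcal K$ sufficiently close to $\mathcal S$ has a nearest point $\bar z\in\mathcal S$ with*
$$\max_\nu\langle z^\nu-\bar z^\nu,F_\nu(z)\rangle\ge\rho\|z-\bar z\|^\xi. \tag{16}$$
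*Then there is $C>0$ such that all solutions of (5) satisfy $\operatorname{dist}(x,\mathcal S)\le CE_{\xi,1}(\psi)$ whenever $E_{\xi,1}(\psi)$ is sufficiently small.*

*Proof* (a) We use Minty's parametrization of a monotone graph. The function $t\mapsto t-\psi(t)$ is an increasing homeomorphism of $\mathbb R$. Let $p$ be its inverse, so that $p^{\rm soc}=(I-\Psi)^{-1}$. Define
$$N(x)=x-p^{\rm soc}(x-F(x)),\qquad N_0(x)=x-[x-F(x)]_+ .$$
The zeros of $N$ are the solutions of (5). The zero set of the natural residual $N_0$ is the compact set $\mathcal S$ [4, Proposition 1.5.8].

We claim that $N+\tau I$ is injective for $\tau>0$. Suppose that it takes the same value at $x$ and $x'$. Put $w=p^{\rm soc}(x-F(x))$, and define $w'$ likewise. Then $w-w'=(1+\tau)(x-x')$. Since $w-\Psi(w)=x-F(x)$, and similarly for $w'$,
$$F(x)-F(x')=\Psi(w)-\Psi(w')-\tau(x-x').$$
By (6),
$$\langle x^\nu-x'^\nu,F_\nu(x)-F_\nu(x')\rangle\le-\tau\|x^\nu-x'^\nu\|^2\qquad\text{for every }\nu.$$
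The $P_0$ property forces $x=x'$. So $N$ is weakly univalent for every $\psi$. For $\psi=k[\cdot]_-$ we have $p(s)=[s]_+-[s]_-/(1+k)$. Taking $\tau=1/k$ and letting $k\to\infty$ shows that $N_0$ is weakly univalent as well.

Let $h=E_{2,1}(\psi)<1$, so that $\Delta(h)=h$ by Lemma 2.3. For $s\ge1-R$ and $t=p(s)$, we have $p(s)-[s]_+=\min\{t,\psi(t)\}$. If $t\ge0$, this number lies in $[0,h]$. If $t<0$, then $\psi(t)=t-s\le R-1$, so $\Delta(-t)\ge1>h$ and $|t|<h$. Consequently,
$$\|N(x)-N_0(x)\|\le\sqrt r\,h\qquad\text{for all }x\in U. \tag{17}$$
Lemma 3.9, with $\varepsilon\le1$, now gives (a).

(b) The Łojasiewicz inequality [1, Sect. 6] states that two continuous subanalytic functions $f_1,f_2$ on a compact subanalytic set, with $f_1^{-1}(0)\subset f_2^{-1}(0)$, satisfy $|f_2|\le C|f_1|^\gamma$ for some $C,\gamma>0$. Apply it on $U$ to $f_1=\|N_0\|$ and $f_2=\operatorname{dist}(\cdot,\mathcal S)$. For small $h$, every solution of (5) lies in $U$ by (a), and satisfies $\|N_0(x)\|\le\sqrt r\,h$ by (17).

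(c) Let $E=E_{\xi,1}(\psi)$ be small. By (8), $\Delta(E)\le E$, so $E_{2,1}(\psi)\le E$. By (a), all solutions $x$ of (5) are close to $\mathcal S$.

Let $f(t)=t$ for $t\ge E^{\xi-1}$ and $f(t)=0$ otherwise, and put $z=f^{\rm soc}(x)\in\mathcal K$. If $t<0$ is a spectral value of $x$, then $\psi(t)$ is a spectral value of $F(x)$. So $\Delta(-t)\ge1$, and (8) gives $|t|<E^{\xi-1}$. Hence
$$\|z-x\|\le\sqrt r\,E^{\xi-1}.$$
For small $E$, therefore, $z\in U$ and (16) applies. Let $\nu$ attain the maximum there, and put $d=\|z-\bar z\|$, $t_i=\lambda_i(x^\nu)$ and $a_i=\lambda_i(\bar z^\nu)\ge0$. Lemma 2.1, applied to $(z^\nu,\Psi_\nu(x))$ and $(\bar z^\nu,0)$, gives
$$\langle z^\nu-\bar z^\nu,F_\nu(x)\rangle\le\frac12\sum_i\big(f(t_i)-a_i\big)\psi(t_i).$$
The $i$th summand is nonpositive if $t_i<E^{\xi-1}$. By (8), it is at most $E^\xi$ if $E^{\xi-1}\le t_i\le E$, and at most $E^{\xi-1}|f(t_i)-a_i|$ if $t_i>E$. So the right side is at most $E^\xi+E^{\xi-1}d$.

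If $L$ is a Lipschitz constant of $F$ on $U$, it follows that
$$\rho d^\xi\le(L\sqrt r+1)E^{\xi-1}d+E^\xi .$$
As after (13), $d$ is at most a constant multiple of $E$. Finally, $\operatorname{dist}(x,\mathcal S)\le d+\sqrt r\,E^{\xi-1}$. $\square$

Condition (16) concerns only points of $\mathcal K$, and it allows nonisolated solutions. Every uniform $\xi$-$P$ function satisfies it, because $\langle z^\nu-x_*^\nu,F_\nu(x_*)\rangle\ge0$ for $z\in\mathcal K$. It also holds when $F$ is the gradient of a convex function whose excess over its minimum on $\mathcal K$ is at least $r\rho\operatorname{dist}(z,\mathcal S)^\xi$ for $z\in\mathcal K$ near $\mathcal S$.

Boundedness of $\mathcal S$ cannot simply be omitted. If $F\equiv0$ and $\psi>0$, then (5) has no solution.

### 3.4 Choice of the parameters

Under the hypotheses of Theorem 3.10(a), Proposition 2.4 shows that the solutions of (2) approach $\mathcal S$ provided that $\alpha\to\infty$ and
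$$\mu\ln\alpha\to0\quad\text{for }\phi_1^-,\qquad\qquad\alpha\mu^{2\sigma}\to0\quad\text{for }\phi_2^- .$$
In the setting of Corollary 3.6, the full rate $\alpha^{-1/(\sigma(\xi-\beta))}$ is retained when
$$\mu=O\Big(\frac{\alpha^{-1/\sigma}}{\ln\alpha}\Big)\quad\text{for }\phi_1^-,\qquad\qquad\mu^{2\sigma}=O\Big(\alpha^{-1-\frac{q}{\sigma(\xi-\beta)}}\Big)\quad\text{for }\phi_2^- .$$
By Theorem 3.8, no larger order of $\mu$ retains this rate over the class $\mathcal F$. For instance, let $\xi=2$ and $\beta=\sigma=1$. A worst-case error $O(1/\alpha)$ then requires $\mu=O(1/(\alpha\ln\alpha))$ with $\phi_1^-$, but $\mu=O(\alpha^{-3/2})$ with $\phi_2^-$.

## 4 Examples

**Example 1 (One differentiable problem that attains the bounds)** Let $\mathcal K=\mathbb R^5_+$, $\beta=R=1$, $g(t)=|t|^{\xi-2}t$, and
$$F(x)=\begin{pmatrix}g(x_1)-(x_2-1)\\ g(x_2-1)+x_1\\ 1+g(x_3)-(x_4-1)\\ g(x_4-1)+x_3\\ g(x_5)\end{pmatrix}.$$
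This map is continuously differentiable, and it is polynomial when $\xi$ is an even integer. The coupling terms are skew-symmetric, so $F$ is a uniform $\xi$-$P$ function by (15). The solution is $x_*=(0,1,0,1,0)$.

Let $x$ solve (5), and suppose that $d=\|x-x_*\|<1/2$. The first and third equations show that $d>0$. Put $\theta=2d$. The fifth equation gives
$$\psi(\theta)\le\psi(d)\le\psi(x_5)\le d^{\xi-1}.$$
Since $x_2,x_4\ge d$, the second and fourth equations give $|x_1|,|x_3|\le2d^{\xi-1}\le\theta^{\xi-1}$. The first and third then yield
$$\psi(\theta^{\xi-1})\le\psi(x_1)\le\theta,\qquad 1-\psi(-\theta^{\xi-1})\le1-\psi(x_3)\le\theta .$$
So $\theta$ satisfies (9). By Proposition 2.4, every solution of (2) with $\phi^-=\phi_j^-$ satisfies
$$\|x_{\mu,\alpha}-x_*\|\ge c\min\{1,\mathcal E_j\}\qquad\text{for all }\alpha\ge2,\ 0<\mu\le1 .$$
For these two smoothing functions, the exponent $1/(\sigma(\xi-1))$ is therefore optimal under the hypotheses of [10], however $\mu\in(0,1]$ is chosen. The convergence conditions of Sect. 3.4 are also necessary for this problem.

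**Example 2 (SOCNCP1 in [10])** Let $\mathcal K=\mathcal K^3$ and
$$F(x)=(0.07x_1^3-4,\ 0.04x_2^3-3.93,\ 0.03x_3^3-5.72).$$
The solution is $x_*=(5,3,4)$, with $F(x_*)=0.95\,(5,-3,-4)$. By (15) and homogeneity, $F$ is a uniform $\xi$-$P$ function exactly for $\xi=4$. So (3) gives the order $\alpha^{-1/(4\sigma)}$.

The Jacobian at $x_*$ is positive definite, so Assumption 3.3 holds with $\xi=2$ and $\beta=1$. For $\phi_1^-$, Theorem 3.5 gives the error $O(\alpha^{-1/\sigma}+\mu\ln\alpha)$ as this quantity tends to zero.

**Example 3 (SOCLCP2 in [10])** Let $\mathcal K=\mathcal K^3$ and
$$F(x)=Ax+\begin{pmatrix}3\\7\\1\end{pmatrix},\qquad A=\begin{pmatrix}21&-9&18\\-9&4&-7\\18&-7&19\end{pmatrix}.$$
The matrix $A$ is positive semidefinite, and its kernel is spanned by $v=(3,5,-1)$. So $F$ is not a uniform $\xi$-$P$ function for any $\xi$, and (3) does not apply.

Since $\pm v\notin\mathcal K$, the convex quadratic with gradient $F$ is coercive on $\mathcal K$, and a solution $x_*$ exists. We have $x_*\ne0$ because $F(0)\notin\mathcal K$, and $F(x_*)\ne0$ because $\langle F(x),v\rangle=43$ for all $x$. Thus $x_*=a(1,w)$ and $F(x_*)=b(1,-w)$, with $a,b>0$ and $\|w\|=1$.

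For $z=(z_1,z_2)\in\mathcal K$ and $s=\langle z_2,w\rangle$,
$$\operatorname{dist}(z,\mathbb Rx_*)^2=\|z\|^2-\tfrac12(z_1+s)^2\le2z_1(z_1-s),$$
$$\langle z-x_*,F(z)\rangle=\langle z-x_*,A(z-x_*)\rangle+b(z_1-s).$$
The lines $\mathbb Rv$ and $\mathbb Rx_*$ are distinct. So on each bounded subset of $\mathcal K$, the last expression is at least $\rho\|z-x_*\|^2$ for some $\rho>0$. Hence $\mathcal S=\{x_*\}$, and (16) holds with $\xi=2$. For $\phi_1^-$, Theorem 3.10 again gives the error $O(\alpha^{-1/\sigma}+\mu\ln\alpha)$.

## 5 Conclusions

For Hölder continuous uniform $\xi$-$P$ functions and $n\ge2$, the worst-case error of the smoothing penalty equation has the order of the scalar quantity $E$ whenever $E$ is small. Under the hypotheses of [10], this replaces the exponent $1/(\sigma\xi)$ by $1/(\sigma(\xi-1))$. For the two smoothing functions used there, the new exponent is optimal, and we have found the largest order of $\mu$ that preserves it. Convergence needs only the Cartesian $P_0$ property and a nonempty bounded solution set, and the improved rate extends to such problems under Lipschitz continuity and the growth condition (16).
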